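# Minimax Sparse Canonical Correlation Analysis in Subquadratic Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing consistent methods for sparse canonical correlation analysis (CCA) build a $p\times q$ matrix, which can be far larger than the data. The ECCAR estimator of Wu, Rousseau, Tuzhilina and Donnat (2025) gives up the minimax rate for speed, yet still costs order $npq$ per iteration. Under the same model and sample size condition, with unknown covariances and any rank, we attain the minimax rate without forming such a matrix. Let $d=p+q\ge n$, and fix the rank and the signal strength. The total cost is $\tilde O(nd+pq)$ with schoolbook matrix multiplication. With fast multiplication it is $\tilde O(nd)+d^2e^{-\Omega(\sqrt{\log d})}$ at every sparsity level. When the two views are comparably sparse and $d\le n^{1.62}$, it is $\tilde O(nd)$, which we show cannot be improved beyond logarithmic factors.

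**MSC:** Primary 62H20; secondary 68W20.

**Keywords:** Multivariate analysis, sparsity, sketching, minimax rates.

## 1. Introduction

Many studies record two large sets of variables, $X\in\mathbb R^{n\times p}$ and $Y\in\mathbb R^{n\times q}$, on the same $n$ subjects. Canonical correlation analysis [11] summarizes their dependence by the directions

$$
(U^\star,V^\star)\in\operatorname*{argmax}_{U,V}\ \operatorname{tr}(U^\top\Sigma_{XY}V)\quad\text{subject to}\quad U^\top\Sigma_XU=V^\top\Sigma_YV=I_r .
$$

The sample version is inconsistent when $p$ or $q$ exceeds $n$. One therefore assumes that $U^\star$ and $V^\star$ have at most $s_u$ and $s_v$ nonzero rows. Write $d=p+q$, and let $\Lambda^\star=\operatorname{diag}(\lambda_1^\star,\dots,\lambda_r^\star)$ hold the canonical correlations.

**The cost of provable sparse CCA.** Alternating heuristics such as [23] are fast but have no global recovery guarantee. On the theoretical side, Gao, Ma and Zhou [8] attain the minimax rate through a semidefinite program when

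$$
n\gtrsim s_us_v\log d/\lambda_r^{\star2}. \tag{1}
$$

They also give planted-clique evidence that polynomial-time methods essentially need (1).

Wu et al. [24] replace the semidefinite program by a lasso for $B^\star=U^\star\Lambda^\star V^{\star\top}$. Their main results (Theorems 3.1 and 3.2 of [24]) give Frobenius error $\sqrt{s_us_v\log d/n}$ for $B^\star$. Under (1), they give the same error for $\Lambda^\star$, and this error divided by $\lambda_r^\star$ for the directions. Each iteration of their solver costs order $npq$.

To our knowledge, every method known to be consistent under (1) computes all entries of $\hat\Sigma_{XY}=X^\top Y/n$, or of a matrix as large. It therefore needs at least $pq$ operations, however matrices are multiplied. Subquadratic correlation search [21] does not directly help, since it wants a polynomial gap between large and typical correlations, and (1) gives only a constant one. Appendix A reviews this literature and credits the techniques we use.

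**Contributions.** We improve the main theorem of [24] in accuracy and cost at once.

(1) We obtain its bound for $B^\star$ while replacing the $p\times q$ cross-covariance by sketches of size about $(p/s_u)\times(q/s_v)$ (Theorem 3.1). This yields subquadratic and nearly linear running times (Corollary 3.3).

(2) At the same order of cost we attain the minimax rate for each set of directions (Theorem 3.2). The rate is that of [8]; the new part is the cost of reaching it. The sparsity levels and the signal strength need not be known (Corollary 3.4).

(3) We prove that the size of our linear sketches and the nearly linear running time are optimal up to logarithmic factors (Theorem 3.5).

**Notations.** We write $A_{IJ}$ for a submatrix, $\sigma_j(A)$ for the $j$th singular value and $\|A\|_0$ for the number of nonzero entries. The largest absolute entry is $\|A\|_\infty$, and $\|A\|_{[K]}$ is the Euclidean norm of the $K$ largest entries. Entries are always compared in absolute value, and rows and columns in Euclidean norm. The complement of an orthogonal projector $P$ is $P^\perp$, and $\mathcal O_r$ is the orthogonal group.

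Put $L=\log d$ and $\ell=\log(nd)$. Constants $c,C$ and those in $\lesssim$ depend only on the number $M$ below. The notation $\tilde O$ also hides a fixed power of $\ell$.

**Parameter Space.** We use the class $\mathcal F(s_u,s_v,p,q,r;M)$ of [8, 24], with $r\le s_u\le p$ and $r\le s_v\le q$. The rows of $(X,Y)$ are i.i.d. $\mathcal N(0,\Sigma)$, where

$$
\Sigma_{XY}=\Sigma_XB^\star\Sigma_Y,\qquad U^{\star\top}\Sigma_XU^\star=V^{\star\top}\Sigma_YV^\star=I_r,\qquad 1\ge\lambda_1^\star\ge\dots\ge\lambda_r^\star>0,
$$

and:

1. $U^\star$ and $V^\star$ have at most $s_u$ and $s_v$ nonzero rows;
2. the eigenvalues of $\Sigma_X$ and $\Sigma_Y$ lie in $[1/M,M]$.

## 2. CCA through sketched regression

### 2.1. Two motivating cases

Take $r=1$, identity covariances, $s_u=s_v=s$, a constant correlation and $n\asymp s^2L$.

If the directions are flat, about $s^2$ entries of $\hat\Sigma_{XY}$ barely exceed the noise. A random $1/s$ fraction of each view is likely to retain one of them.

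If the directions are concentrated, subsampling loses the signal. But one entry then exceeds the noise by a factor of order $s$. It stays visible after the variables are summed, with random signs, in groups of size $s$.

In both cases a $(p/s)\times(q/s)$ matrix reveals one informative variable. Its covariances with the other view then reveal many more. Our algorithm covers all intermediate signal shapes, and handles higher rank and unknown covariances by iterating on a residual.

### 2.2. The general case

We use the loss of [24], $\mathcal L(B)=\frac12\|XBY^\top/n-I_n\|_F^2$. Its negative gradient factors as

$$
R(B)=\hat\Sigma_{XY}-\hat\Sigma_XB\hat\Sigma_Y=X^\top Z,\qquad Z=(Y-XB\hat\Sigma_Y)/n .
$$

The routine SCREEN (Appendix B) finds the important rows of this matrix from $X$ and $Z$ alone. Fix the constants

$$
\mu=\frac1{4M^2},\quad \eta=\frac{\mu^3}8,\quad \gamma=\frac{\mu^2}{48},\quad \beta=\eta\mu,\quad \kappa=1+\Big\lceil\frac{144}{\beta^2}\Big\rceil .
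$$

For a target accuracy $\varepsilon\in(0,1]$, let $K=\lfloor c_1n\varepsilon^2/L\rfloor$. Here $c_1=\min(1/256,a_0^{-2})$, with $a_0$ from Lemma C.1.

The algorithm uses three independent folds. We let each have $n$ observations, which affects only constants.

---

**Algorithm 1: Sketched sparse CCA**

**Require:** $r,s_u,s_v,M,\varepsilon$ and sketch parameters $k,g_u,g_v$.

1. **Sketched regression (fold 1).** Set $B=0$ and $\xi=M\sqrt r$. While $\xi>\varepsilon$:
   - With $\tau=2\xi/\mu$, set $I'=\mathrm{SCREEN}(R(B)/\tau)$ and $J'=\mathrm{SCREEN}(R(B)^\top/\tau)$.
   - Compute $R(B)_{I'J'}$. Let $H\in\mathbb R^{p\times q}$ keep its $K$ largest entries and vanish elsewhere.
   - Truncate $B+\eta H$ to its $\kappa s_u$ largest rows, then to its $\kappa s_v$ largest columns, then to rank $\kappa r$. This is the new $B$.
   - Multiply $\xi$ by $e^{-\beta/4}$.

   Call the result $\tilde B$. Let $\tilde U,\tilde V$ hold its $r$ leading left and right singular vectors.

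2. **Refinement (fold 2).** Starting from $A=0$, repeat $\lceil2\mu^{-1}\log n\rceil$ times: replace $A$ by the truncation of $A+X^\top(Y\tilde V-XA)/(2Mn)$ to its $\kappa s_u$ largest rows. Choose $Q_u\in\mathbb R^{p\times r}$ with orthonormal columns, supported on the rows kept last, whose range contains that of $A$. Obtain $Q_v$ in the same way by regressing $X\tilde U$ on $Y$.

3. **Classical CCA (fold 3).** Apply sample CCA to $(XQ_u,YQ_v)$. Let $\hat\Lambda$ hold the correlations, and multiply the directions by $Q_u,Q_v$ to get $\hat U,\hat V$. Set $\hat B=\hat U\hat\Lambda\hat V^\top$.

---

### 2.3. Measuring computational complexity

We count real arithmetic operations, comparisons and random draws. An SVD of an $a\times b$ matrix is charged $O(ab\min(a,b))$. All $p\times q$ matrices are stored in sparse or factored form.

Let $\mathrm{MM}(a,m,b)$ be the cost of multiplying an $a\times m$ matrix by an $m\times b$ matrix, with dimensions rounded up. Let $\omega\le5/2$ be any number with $\mathrm{MM}(N,N,N)=O(N^\omega)$. By [2] one may take $\omega=2.372$. We also use

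$$
\mathrm{MM}(N,N^{1/6},N)+\mathrm{MM}(N,N,N^{1/6})\le N^2(\log N)^{O(1)}. \tag{2}
$$

The bound on the first term is Coppersmith's [5]. The bound on the second follows by differentiating the associated trilinear form [4].

## 3. Theoretical Guarantees

Proofs are in Appendix D.

### 3.1. Accuracy and cost

Let $D_k=\binom{n+k-1}{k}$, so that $D_1=n$.

**Theorem 3.1.** *There is a constant $c=c(M)$ such that the following holds. Let $\Sigma\in\mathcal F(s_u,s_v,p,q,r;M)$ and $\varepsilon\in(0,1]$, and assume*

$$
\Gamma:=\frac{n\varepsilon^2}{c\,s_us_v\log d}\ge1 .
$$

*Let $1\le k\le\ell$ be an integer, and let $g_u,g_v\ge1$ satisfy $g_ug_v\le\Gamma^k$. Then, with probability at least $1-d^{-2}$,*

$$
\|\tilde B-B^\star\|_F\le\varepsilon,\qquad\|\tilde B\|_0\le\kappa^2s_us_v .
$$

*On every input, the total cost of Algorithm 1 is*

$$
\mathcal T=\tilde O\Big(r\,\mathrm{MM}\Big(\frac p{s_ug_u},D_k,\frac q{s_vg_v}\Big)+rD_kd+r^2ns_us_v\Big). \tag{3}
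$$

Choosing $\varepsilon$ so that $\Gamma=1$ gives the error and sparsity bounds of Theorem 3.1 in [24], under the same assumption and without sample splitting. The remaining two steps sharpen the error. For $0\le x\le2L$, define

$$
\psi_u^2=\frac{s_u(r+\log(ep/s_u))+x}n,\qquad \psi_v^2=\frac{s_v(r+\log(eq/s_v))+x}n,
$$

$$
\zeta^2=\min\Big\{\varepsilon^2,\sum_{j:\,\lambda_j^\star<4M\varepsilon}\lambda_j^{\star2}\Big\}.
$$

**Theorem 3.2.** *Under the assumptions of Theorem 3.1, the following hold with probability at least $1-5e^{-x}$. First, $\|\hat B\|_0\le\kappa^2s_us_v$ and*

$$
\|\hat B-B^\star\|_F+\|\hat\Lambda-\Lambda^\star\|_F\lesssim\psi_u+\psi_v+\zeta. \tag{4}
$$

*Second, if $\lambda_r^\star\ge4M\varepsilon$, then $\zeta=0$ and*

$$
\min_{W\in\mathcal O_r}\|\hat U-U^\star W\|_F\lesssim\frac{\psi_u}{\lambda_r^\star},\qquad \min_{W\in\mathcal O_r}\|\hat V-V^\star W\|_F\lesssim\frac{\psi_v}{\lambda_r^\star}, \tag{5}
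$$

$$
\|\hat\Lambda-\Lambda^\star\|_F\lesssim\sqrt{\frac{r^2+x}n}+\frac{\psi_u^2+\psi_v^2}{\lambda_r^\star}. \tag{6}
$$

With $\varepsilon=\lambda_r^\star/(4M)$, the condition $\Gamma\ge1$ is exactly (1). Since $r\le\min(s_u,s_v)$, we have $\psi_u^2+\psi_v^2\lesssim s_us_vL/n$, so these rates are never worse than those of [24]. For constant $x$ and $r\le\min(s_u,s_v)/2$, (5) matches the minimax lower bound of [8].

**Corollary 3.3.** *For suitable $k,g_u,g_v$, the cost in Theorems 3.1 and 3.2 is bounded as follows.*

*(a) With schoolbook multiplication, $\mathcal T=\tilde O(rpq/\varepsilon^2+rnd+r^2ns_us_v)$.*

*Now treat $r$ and $\varepsilon$ as constants, and assume $n\le d$ and $\Gamma\ge4$.*

*(b) If $s_u\asymp s_v$, then $\mathcal T=\tilde O(nd+d^2n^{\omega-3})$. This is $\tilde O(nd)$ when $d\le n^{4-\omega}$.*

*(c) For all $s_u,s_v$, $\mathcal T=\tilde O(nd+d^2\min(n,d/n)^{\omega-3})$. If $d\le n^{1.1}$, then $\mathcal T=\tilde O(nd)$.*

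*(d) For all $s_u,s_v$, $\mathcal T=\tilde O(nd)+O(d^2e^{-c_2\sqrt{\log d}})$, with $c_2>0$ absolute.*

*(e) If $\Gamma\ge(n/L)^\delta$ for some $\delta\in(0,1]$, then $\mathcal T=\tilde O(nd+d^{2-\delta/200})$.*

For example, let $p=q=n^{3/2}$, and let $s_u=s_v$ be as large as (1) allows. One ECCAR iteration costs order $n^4$, and writing down $\hat\Sigma_{XY}$ takes $n^3$ operations. The whole of Algorithm 1 costs $\tilde O(n^{5/2})$, the size of the data.

The preprint [18] allows any $\omega>9/4$, which extends the nearly linear range in (b) to $d\le n^{1.74}$. None of our results depends on it.

### 3.2. Unknown sparsity and signal strength

ECCAR needs the rank and a penalty level that depends on $M$. The same information is enough here.

**Corollary 3.4.** *Assume $n\le d$, and assume (1) with a sufficiently large constant. There is an estimator using only the data, $r$ and $M$ which, with probability at least $1-5e^{-x}$, satisfies (4)–(6) with $\zeta=0$ and costs $\tilde O(r^2nd+rpq/\lambda_r^{\star2})$ with schoolbook multiplication. For fixed $r$ and $\lambda_r^\star$, the bounds (c) and (d) of Corollary 3.3 also hold for it.*

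### 3.3. Lower bounds

**Theorem 3.5.** *Let $r=1$.*

*(a) Let $\Phi\in\mathbb R^{p\times a}$ and $\Psi\in\mathbb R^{q\times b}$ be independent of the data, and let $\lambda^2\le1/2$. Suppose a test based on $(\Phi,\Psi,X\Phi,Y\Psi)$ separates $\Sigma=I_d$ from every $\Sigma\in\mathcal F$ with $\lambda_1^\star=\lambda$, with error probabilities summing to at most $1/2$. Then $ab\ge pq/(2n\lambda^2)$.*

*(b) Let $M\ge3$, $s_u\ge2$ and $0<\delta\le1/22$. Suppose an estimator sees $Y$ and adaptively reads at most $N$ entries of $X$. Suppose also that $\min_\pm\|\hat u\pm u^\star\|\le\delta$ with probability at least $0.9$ for every $\Sigma\in\mathcal F$ with $\lambda_1^{\star2}\ge1/2$. Then $N\gtrsim ps_u/(\delta^2\log 2n)$.*

For $k=1$, $g_ug_v=\Gamma$ and $\varepsilon\asymp\lambda$, the sketch dimensions in (3) have product of order $pqL/(n\lambda^2)$. This matches (a) up to logarithms.

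At the minimax accuracy $\delta\asymp\psi_u=o(1)$, part (b) gives $N\gtrsim np/\ell^2$, and the same holds for the other view. A cost of $\tilde O(nd)$ is therefore optimal up to logarithms.

## 4. Conclusion

Minimax sparse CCA does not require looking at every pair of variables, even at the sample size believed necessary for polynomial time. Our results concern operation counts. The constants and logarithmic factors are large, and we have run no experiments.

We do not obtain a fixed exponent below two when $\Gamma$ is bounded and $s_us_v$ grows more slowly than every power of $d$. In that regime we prove only Corollary 3.3(d). The exponent known for average-case closest pair degrades in a similar way [1].

## Appendix A. Related Works

The table compares methods that allow unknown covariances, for fixed $r$ and $\lambda_r^\star$ and $n\le p,q$. The first three rows follow Table 3 of [24].

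| Method | Squared error for $U^\star$ | Cost |
|---|---|---|
| Gao, Ma and Zhou [8] | $s_u\log p/n$ | $pq\min(p,q)$ per iteration |
| Gao and Ma [9] | $(s_u+s_v)L/n$ | $d^3$ per iteration |
| ECCAR [24] | $s_us_vL/n$ | $npq$ per iteration |
| Algorithm 1, schoolbook | $s_u\log(ep/s_u)/n$ | $\tilde O(pq)$ in total |
| Algorithm 1, $s_u\asymp s_v$ | $s_u\log(ep/s_u)/n$ | $\tilde O(nd+d^2n^{-0.62})$ in total |

Xu, Wang and Eldar [25] lower the sample size for decaying rank-one signals with identity covariances. Their method starts by scanning all of $\hat\Sigma_{XY}$.

For sparse PCA with general covariance, Kumar et al. [16] give a method quadratic in $d$. Iakovidis and Pensia [12], following [20], certify $s$-sparse quadratic forms in time $d^{1.72}s^{O(\log s)}$ from $d^{o(1)}$ samples. Their subquadratic estimators need a larger sample.

The closest algorithmic precedent is due to Yang, Shen and Sanghavi [26]. They run hard thresholding for quadratic regression and extract the large gradient entries with Pagh's sketch [19]. Finding all entries above $t$ in that way costs about $n\|R\|_F^2/t^2$. Here $\|R\|_F^2\approx pq/n$ and $t^2\approx1/(s_us_v)$, so this would cost $pq\,s_us_v$. We find only a few large entries and use low rank to locate the rest.

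We borrow the following ideas:

- signed grouping, tensor powers and fast multiplication, from Valiant [21];
- subsampling by level sets, from Indyk and Woodruff [13];
- completing a planted structure from a subsample, from Mardia, Asi and Chandrasekher [17];
- sampling columns according to residual mass, from Deshpande et al. [7];
- approximate and relaxed projections in hard thresholding, from [10, 14];
- refinement by regression on a fresh fold, from [8];
- the adaptive-sensing argument behind Theorem 3.5(b), from [3].

Root-$n$ inference for the leading correlation, which is related to (6), is studied in [15].

## Appendix B. Algorithms

Both routines receive a matrix $R=X^\top Z$ through its factors. For $R^\top$, exchange the roles of the two views. Let $C_0$ be a large constant, and put

$$
(\bar s_u,\bar s_v,\bar r)=(\kappa+1)(s_u,s_v,r),\quad t_0=\frac\gamma{4\sqrt{\bar s_u\bar s_v}},\quad w=1+\log_2t_0^{-2},\quad \nu=\frac{\gamma^2}{128w^2}.
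$$

A triple $(t,m_u,m_v)$ is *admissible* if $t/t_0,m_u,m_v\in\{1,2,4,\dots\}$ and

$$
t\le1,\qquad m_u\le\min(\bar s_u,p),\qquad m_v\le\min(\bar s_v,q),\qquad m_um_vt^2\ge\nu .
$$

There are $\tilde O(1)$ such triples.

**SAMPLE** runs the following trial for each admissible triple and returns all reported columns.

1. *Subsampling.* Draw independent uniform subsets $\mathcal I\subseteq[p]$ and $\mathcal J\subseteq[q]$ of sizes $\lceil p/m_u\rceil$ and $\lceil q/m_v\rceil$.

2. *Grouping.* Let $x_u=\bar s_ug_u/m_u$ and $h_u=\max(1,\lfloor\nu x_u\rfloor)$, and define $x_v,h_v$ likewise. Split $\mathcal I$ and $\mathcal J$ into as few groups as possible of sizes at most $h_u$ and $h_v$. A *cell* is a product $\mathcal A\times\mathcal B$ of two groups. Its *strips* are the sets $\mathcal A\times\{j\}$ with $j\in\mathcal B$.

3. *Testing.* Draw independent uniform signs $\chi_i,\chi'_j$, and compute for every cell $\mathcal C$
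$$
W_{\mathcal C}=\sum_{(i,j)\in\mathcal C}\chi_i\chi_j'(R_{ij}/t)^k .
$$
Repeat this $\lceil C_0\ell\rceil$ times. Flag a cell if $|W_{\mathcal C}|\ge1$ in at least one eighth of the repetitions.

4. *Reporting.* Apply the same test to the strips of the flagged cells, and report the columns of the flagged strips. Abandon the trial as soon as the number of flagged cells, or of flagged strips, exceeds $1280/\nu$.

**SCREEN** calls SAMPLE independently $\lceil C_0(\bar r+\ell)\rceil$ times. For each reported $j$ it computes column $j$ of $R$. Let $N_j$ be the positions of the $\lceil256\bar s_u/\gamma^2\rceil$ largest entries of that column, or all of $[p]$ if this number exceeds $p$. The routine returns the union $I'$ of these sets.

## Appendix C. Technical lemmas

We work under the assumptions of Theorem 3.1. We take $c$ large enough that

$$
K\ge512\,\bar s_u\bar s_v\Gamma/\gamma^2,\qquad\text{equivalently}\qquad t_0^2K\ge32\Gamma. \tag{7}
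$$

### C.1. Concentration and truncation

Let $E=\hat\Sigma_{XY}-\hat\Sigma_XB^\star\hat\Sigma_Y$. The first lemma is a version of bounds in [8].

**Lemma C.1.** *There is $a_0=a_0(M)$ such that, with probability at least $1-d^{-3}$:*

*(i) all principal submatrices of $\hat\Sigma_X$ and $\hat\Sigma_Y$ of order at most $n/(256L)$ have eigenvalues in $[1/(2M),2M]$;*

*(ii) $\|E\|_\infty\le a_0\sqrt{L/n}$.*

*Proof.* The singular values of an $n\times s$ standard Gaussian matrix lie within $\sqrt s+y$ of $\sqrt n$ with probability at least $1-2e^{-y^2/2}$ [6]. Take $y=\sqrt n/8$ and a union bound over the at most $e^{n/256}$ maximal supports in each view. Then (i) fails with probability at most $4e^{-n/256}\le d^{-3}/2$.

For (ii), let $D_X=\hat\Sigma_X-\Sigma_X$ and $D_Y=\hat\Sigma_Y-\Sigma_Y$. Then

$$
E=(\hat\Sigma_{XY}-\Sigma_{XY})-D_XB^\star\Sigma_Y-\Sigma_XB^\star D_Y-(D_XU^\star)\Lambda^\star(D_YV^\star)^\top .
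$$

Each entry of the first three terms, of $D_XU^\star$ and of $D_YV^\star$ is the error of a sample covariance of two Gaussian variables with variances at most $M$. By Bernstein's inequality [22], all these entries are at most $C\sqrt{L/n}$ with probability at least $1-d^{-3}/2$. The entries of the last term are then at most $C^2rL/n\le C^2\sqrt{L/n}$, since $r^2L\le n$. ∎

A matrix with at most $K$ nonzero entries occupies at most $K$ rows and $K$ columns. On the event of Lemma C.1, every $\Delta$ with $\|\Delta\|_0\le K$ therefore satisfies

$$
\mu\|\Delta\|_F^2\le\langle\hat\Sigma_X\Delta\hat\Sigma_Y,\Delta\rangle\le\mu^{-1}\|\Delta\|_F^2,\qquad \|\hat\Sigma_X\Delta\hat\Sigma_Y\|_{[K]}\le\mu^{-1}\|\Delta\|_F. \tag{8}
$$

The last bound is Cauchy–Schwarz for this quadratic form. The choice of $K$ also gives $\|E\|_\infty\le\varepsilon/\sqrt K$.

**Lemma C.2.** *Let $A^\star$ have at most $s$ nonzero rows, and let $A'$ keep the $\kappa s$ largest rows of $A$. Then*

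$$
\|A'-A^\star\|_F\le(1+\beta/12)\|A-A^\star\|_F .
$$

*The same holds if $A^\star$ has rank at most $s$ and $A'$ is the rank-$\kappa s$ truncated SVD of $A$.*

*Proof.* Write $A'=PA$ with $P$ an orthogonal projector. Let $\theta$ be the largest discarded row norm (respectively, singular value). Counting rows (respectively, the Eckart–Young theorem) gives $(\kappa-1)s\theta^2\le\|A-A^\star\|_F^2$.

Let $Q\preceq P^\perp$ project onto the nonzero rows (respectively, the column space) of $P^\perp A^\star$. Then

$$
\|P^\perp A^\star\|_F=\|QA^\star\|_F\le\|P^\perp(A-A^\star)\|_F+\sqrt s\,\theta .
$$

Since $\|A'-A^\star\|_F^2=\|P(A-A^\star)\|_F^2+\|P^\perp A^\star\|_F^2$, it follows that $\|A'-A^\star\|_F\le\|A-A^\star\|_F+\sqrt s\,\theta$. Finally, $(\kappa-1)^{-1/2}\le\beta/12$. ∎

### C.2. Guarantees for the sketch

In the next two lemmas $R$ is fixed, and probabilities refer to the algorithm's own randomness.

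**Lemma C.3.** *SAMPLE always returns $\tilde O(1)$ columns and costs*

$$
\tilde O\big(\mathrm{MM}(p/(s_ug_u),D_k,q/(s_vg_v))+D_kd\big).
$$

*Suppose $\|R\|_{[K]}\le1$. Fix sets with $|I|\le\bar s_u$, $|J_0|\le\bar s_v$ and $\|R_{IJ_0}\|_F\ge\gamma/2$. Then the output meets $J_0$ with probability at least $1/4$.*

*Proof.* **Step 1. Choosing a triple.** The entries of $R_{IJ_0}$ below $t_0$ have squared mass at most $\gamma^2/16$, so the others have squared mass at least $\gamma^2/8$.

Classify each of the others by two numbers. The first is its level $t\in\{t_0,2t_0,4t_0,\dots\}$, with $t\le|R_{ij}|<2t$. The second is the power of two $m_u$ such that the number of level-$t$ entries in its column of $R_{IJ_0}$ lies in $[m_u,2m_u)$.

There are at most $w^2$ classes, so one has squared mass at least $\gamma^2/(8w^2)$. Let the number of its columns lie in $[m_v,2m_v)$, with $m_v$ a power of two. Its squared mass is at most $16m_um_vt^2$, so $(t,m_u,m_v)$ is admissible. We study the trial for this triple.

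**Step 2. A large entry survives.** The set $\mathcal J$ misses all columns of the class with probability at most $(1-m_v/q)^{q/m_v}\le e^{-1}$. Given a retained column, $\mathcal I$ misses its level-$t$ entries with probability at most $e^{-1}$. Hence, with probability at least $(1-e^{-1})^2>0.39$, some $(i,j)\in\mathcal I\times\mathcal J$ has $j\in J_0$ and $|R_{ij}|\ge t$.

**Step 3. Few cells are heavy.** Call a cell or strip $\mathcal C$ *heavy* if $\sum_{\mathcal C}(R_{ij}/t)^{2k}>1/16$. By (7) and admissibility,

$$
\frac{(t^2K)^k}{32}\ge\Big(\frac{t^2K}{32}\Big)^k\ge\frac{t^2}{t_0^2}\Gamma^k\ge\max(1,\,t^2\bar s_u\bar s_vg_ug_v)\ge\max(1,\nu x_ux_v)\ge h_uh_v .
$$

The last step uses $x_u,x_v\ge1$ and $\nu\le1$.

Let $\Omega$ index the $K$ largest entries of $R$. Outside $\Omega$ we have $R_{ij}^2\le1/K$, so these entries contribute at most $1/32$ to the sum over any cell or strip. A heavy $\mathcal C$ thus has $\sum_{\mathcal C\cap\Omega}(R_{ij}/t)^{2k}>1/32$. This implies $\sum_{\mathcal C\cap\Omega}(R_{ij}/t)^2>1/32$: either one term is at least one, or lowering the exponent decreases no term.

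Each pair is retained with probability at most $4/(m_um_v)$. Therefore

$$
\mathbb E\sum_{\Omega\cap(\mathcal I\times\mathcal J)}(R_{ij}/t)^2\le\frac4{m_um_vt^2}\le\frac4\nu .
$$

With probability at least $0.9$ this sum is at most $40/\nu$. There are then at most $1280/\nu$ heavy cells, and at most as many heavy strips.

**Step 4. The tests are correct.** If $\mathcal C$ is not heavy, then $\mathbb P(|W_{\mathcal C}|\ge1)\le\mathbb EW_{\mathcal C}^2\le1/16$.

If $\mathcal C$ contains an entry with $|R_{ij}|\ge t$, then $\mathbb P(|W_{\mathcal C}|\ge1)\ge1/4$. Indeed, given the other signs, one value of $\chi_j'$ makes the signed sum along row $i$ at least one in absolute value. One value of $\chi_i$ then does the same for $W_{\mathcal C}$.

Apply Hoeffding's inequality to the at most $2pq$ cells and strips. With probability at least $0.96$, only heavy ones are flagged, and every tested one that contains an entry of size at least $t$ is flagged. The trial thus reports a column of $J_0$ with probability at least $0.39-0.1-0.04=1/4$.

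**Step 5. Cost.** By the multinomial theorem, $R_{ij}^k=\langle f_i,f_j'\rangle$ with $f_i,f_j'\in\mathbb R^{D_k}$. Here $f_i$ lists the degree-$k$ monomials in column $i$ of $X$, and $f_j'$ lists those in column $j$ of $Z$, weighted by the multinomial coefficients. These vectors and their signed group sums cost $\tilde O(D_kd)$.

There are $\lceil p/(m_uh_u)\rceil\le\lceil2p/(\nu\bar s_ug_u)\rceil$ row groups, and likewise for columns. One matrix product gives all the $W_{\mathcal C}$. Since $1/\nu=\tilde O(1)$, it splits into $\tilde O(1)$ products of the stated size. Testing the strips of $\tilde O(1)$ flagged cells costs $\tilde O(D_kd)$. ∎

**Lemma C.4.** *Suppose $\|R\|_{[K]}\le1$, $|I|\le\bar s_u$ and $|J|\le\bar s_v$. Suppose also that $\|R_{IJ}-A\|_F\le\gamma/16$ for some $A$ of rank at most $\bar r$. Then, with probability at least $1-(nd)^{-5}$, SCREEN returns a set $I'$ with $\|R_{I\setminus I',J}\|_F\le2\gamma$.*

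*Proof.* **Step 1. Each column is nearly covered by its largest entries.** Define $N_j$ for every column, reported or not. By (7), the sets $N_j\times\{j\}$ with $j\in J$ contain at most $K$ entries in total. Hence

$$
\sum_{j\in J}\|R_{I\setminus N_j,j}\|^2\le\frac{\gamma^2}{256}\sum_{j\in J}\|R_{N_j,j}\|^2\le\frac{\gamma^2}{256}.
$$

The triangle inequality then gives $\sum_{j\in J}\|A_{I\setminus N_j,j}\|^2\le\gamma^2/64$.

**Step 2. Useful columns carry half the remaining mass.** Before a call to SAMPLE, let $A'$ be $A$ with the rows collected so far set to zero. Suppose that $F:=\|A'\|_F\ge\gamma$.

Let $P$ project onto the left singular vectors of $A'$ with singular value at least $F/(8\sqrt{\bar r})$. Since $A'$ has rank at most $\bar r$, we have $\|P^\perp A'\|_F^2\le F^2/64$. Let $a_j$ be the columns of $A'$, and let $b_j$ be the part of $a_j$ outside $N_j$. Step 1 gives $\sum_j\|b_j\|^2\le F^2/64$.

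Define the set of useful columns

$$
J_0=\{j\in J:\ \max(\|P^\perp a_j\|,\|b_j\|)<\|a_j\|/4\}.
$$

The other columns have squared mass at most $16(F^2/64+F^2/64)=F^2/2$. Thus $\|R_{IJ_0}\|_F\ge\gamma/\sqrt2-\gamma/16\ge\gamma/2$. By Lemma C.3, the call reports some $j\in J_0$ with conditional probability at least $1/4$.

**Step 3. A useful column removes a fixed fraction of the mass.** For $j\in J_0$, the vector $y=a_j-b_j$ is supported on $N_j$ and satisfies $\|Py\|\ge\|a_j\|/2\ge\|y\|/2>0$. Therefore

$$
\|A'_{N_j\cap I,J}\|_F\ge\frac{\|A'^\top y\|}{\|y\|}\ge\frac F{16\sqrt{\bar r}} .
$$

Collecting $N_j$ multiplies $F^2$ by at most $1-1/(256\bar r)$. Other reported columns cannot increase $F$.

Initially $F\le2$, so $\lceil256\bar r\log(4/\gamma^2)\rceil$ successes bring $F$ below $\gamma$. Count every call after that point as a success. The number of successes in $N$ calls then dominates a $\mathrm{Binomial}(N,1/4)$ variable, and so is at least $N/8$ with probability at least $1-e^{-N/32}$. For $C_0$ large, $F<\gamma$ at the end with the stated probability. Adding the approximation error $\gamma/16$ completes the proof. ∎

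## Appendix D. Proofs of the main results

### D.1. Proof of Theorem 3.1

Condition on the event of Lemma C.1. We show that the loop preserves $\|B^\star-B\|_F\le\xi$. This holds at the start because $\|B^\star\|_F\le M\sqrt r$.

**Step 1. Screening captures the gradient.** Let $\Delta=B^\star-B$ and $G=\hat\Sigma_X\Delta\hat\Sigma_Y$, so that $R:=R(B)=G+E$. The matrix $\Delta$ has rank at most $\bar r$ and is supported on a block $I\times J$ of size at most $\bar s_u\times\bar s_v$. By (7), (8) and $\varepsilon\le\xi$,

$$
\|R\|_{[K]}\le\xi/\mu+\varepsilon\le\tau,\qquad\|E_{IJ}\|_F\le\varepsilon\sqrt{\bar s_u\bar s_v/K}\le\gamma\tau/16 .
$$

Apply Lemma C.4 to $R/\tau$ with $A=G_{IJ}/\tau$, and also to the transposes. Except with probability $2(nd)^{-5}$, both $\|R_{I\setminus I',J}\|_F$ and $\|R_{I,J\setminus J'}\|_F$ are at most $2\gamma\tau$.

The entries of $R_{I'J'}$ omitted from $H$ are at most $\tau/\sqrt K$, so those in $I\times J$ have total norm at most $\gamma\tau$. Adding the four error terms gives

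$$
\|(G-H)_{IJ}\|_F\le6\gamma\tau,\qquad\text{while}\qquad\|H\|_F\le\tau .
$$

**Step 2. Contraction.** By (8), $\langle H,\Delta\rangle\ge\mu\|\Delta\|_F^2-6\gamma\tau\xi$. Our constants satisfy $12\eta\gamma\tau\xi=\eta^2\tau^2=\beta\xi^2/2$, so

$$
\|\Delta-\eta H\|_F^2\le(1-2\beta)\|\Delta\|_F^2+12\eta\gamma\tau\xi+\eta^2\tau^2\le(1-\beta)\xi^2 .
$$

By Lemma C.2, the error after the three truncations is at most $(1+\beta/12)^3(1-\beta)^{1/2}\xi\le e^{-\beta/4}\xi$.

Since $r/\varepsilon^2\le n$, the loop ends after $O(\log n)$ iterations. All screening calls succeed except with probability $(nd)^{-3}$. The total failure probability is at most $d^{-3}+(nd)^{-3}\le d^{-2}$. The sparsity bound holds by construction.

**Step 3. Cost.** In one iteration, forming $Z$ from the factors of $B$ costs $O(rnd)$. There are $\tilde O(r)$ calls to SAMPLE and $\tilde O(r)$ reported rows and columns, each computed in $O(nd)$ operations.

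Thus $|I'|=\tilde O(rs_u)$ and $|J'|=\tilde O(rs_v)$, and computing $R_{I'J'}$ costs $\tilde O(r^2ns_us_v)$. This also covers the truncations, whose SVD has size at most $\kappa s_u\times\kappa s_v$. Steps 2 and 3 of the algorithm cost $\tilde O(rnd)$. Lemma C.3 and $D_k\ge n$ now give (3). ∎

### D.2. Proof of Theorem 3.2

Condition on a first fold for which $\|\tilde B-B^\star\|_F\le\varepsilon$. The sparsity of $\hat B$ holds by construction.

**Step 1. The regressions.** On fold 2 we have $Y\tilde V=XA^\star+\Xi$, where $A^\star=B^\star\Sigma_Y\tilde V$ has at most $s_u$ nonzero rows. The rows of $\Xi$ are i.i.d. centered Gaussian, independent of $X$, with covariance at most $MI_r$.

Put $N=X^\top\Xi/n$. Let $\phi(s)=s(r+\log(ep/s))/n$ for $s\le p$, and $\phi(s)=\phi(p)$ for $s>p$. This function is nondecreasing and subadditive.

Condition on $X$ satisfying Lemma C.1(i). For a set $S$ of $s\le n/(256L)$ rows, $N_S$ is a centered Gaussian vector of dimension $sr$ whose covariance has norm at most $2M^2/n$. Apply Gaussian concentration with failure probability $e^{-2s\log(ep/s)-x}$, and sum over $S$. With probability at least $1-e^{-x}$,

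$$
\|N_S\|_F^2\lesssim\phi(|S|)+x/n\qquad\text{for all }|S|\le n/(256L). \tag{9}
$$

Consider an update $A\mapsto A^+$. Let $S$ consist of the rows it keeps and the supports of $A$ and $A^\star$, so that $|S|\le(2\kappa+1)s_u$. Restricting the untruncated update to $S$ does not change $A^+$. The eigenvalues of $(\hat\Sigma_X)_{SS}/(2M)$ lie in $[\mu,1]$, so Lemma C.2 gives

$$
\|A^+-A^\star\|_F\le(1+\beta/12)\big((1-\mu)\|A-A^\star\|_F+\|N_S\|_F\big)\le(1-\mu/2)\|A-A^\star\|_F+C\psi_u .
$$

Since $\|A^\star\|_F\le M^2\sqrt r$, the final iterate $\hat A$ satisfies $\|\hat A-A^\star\|_F\lesssim\psi_u$. The other regression is symmetric.

**Step 2. The subspaces.** Write $\Theta=\Sigma_X^{1/2}B^\star\Sigma_Y^{1/2}=U_0\Lambda^\star V_0^\top$, where $U_0=\Sigma_X^{1/2}U^\star$ and $V_0=\Sigma_Y^{1/2}V^\star$ have orthonormal columns. Let $P_u$ and $P_v$ project onto the ranges of $\Sigma_X^{1/2}Q_u$ and $\Sigma_Y^{1/2}Q_v$. Write $\Sigma_Y^{1/2}\tilde V=Q_0T$, where $Q_0$ has orthonormal columns and $\|T^{-1}\|_{\rm op}\le\sqrt M$.

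The rank-$r$ truncation of $\tilde B$ is within $2\varepsilon$ of $B^\star$, and $\Sigma_X^{1/2}A^\star=\Theta Q_0T$. These two facts give

$$
\|\Theta-\Theta Q_0Q_0^\top\|_F\le2M\varepsilon,\qquad\|P_u^\perp\Theta Q_0\|_F\le M\|\hat A-A^\star\|_F\lesssim\psi_u. \tag{10}
$$

In particular, $\|P_u^\perp\Theta\|_F\lesssim\psi_u+\varepsilon$.

Next split the SVD as $\Theta=\Theta_1+\Theta_2$, where $\Theta_1$ keeps the singular values that are at least $4M\varepsilon$. A unit vector $y$ in the row space of $\Theta_1$ equals $\Theta^\top z$ with $\|z\|\le1/(4M\varepsilon)$. By (10), $\|Q_0^\top y\|\ge1/2$. Hence

$$
\|P_u^\perp\Theta_1\|_F\le2\|P_u^\perp\Theta_1Q_0\|_F\lesssim\psi_u+\|\Theta_2\|_F .
$$

Taking the better of the two bounds, and arguing symmetrically for the other view,

$$
\|P_u^\perp\Theta\|_F\lesssim\psi_u+\zeta,\qquad\|\Theta P_v^\perp\|_F\lesssim\psi_v+\zeta. \tag{11}
$$

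Thus $\delta:=\|\Theta-P_u\Theta P_v\|_F\lesssim\psi_u+\psi_v+\zeta$.

**Step 3. The final CCA.** Sample CCA does not depend on the bases chosen for the two subspaces. For the analysis, choose bases $F_u,F_v$ such that $O_u=\Sigma_X^{1/2}F_u$ and $O_v=\Sigma_Y^{1/2}F_v$ have orthonormal columns. The reduced variables have covariance blocks $I_r$, $I_r$ and $\Theta'=O_u^\top\Theta O_v$. Let $S_{uu},S_{vv},S_{uv}$ be the sample blocks on fold 3.

A centered quadratic form in these $2r$ variables, with a coefficient matrix of unit Frobenius norm, has bounded subexponential norm. Apply Bernstein's inequality on a $1/2$-net of such matrices, which has size at most $5^{4r^2}$. With probability at least $1-e^{-x}$, all three blocks have Frobenius error at most $C\psi_0\le1/2$, where

$$
\psi_0=\sqrt{(r^2+x)/n}\le\min(\psi_u,\psi_v).
$$

Since $\hat B=F_uS_{uu}^{-1}S_{uv}S_{vv}^{-1}F_v^\top$, the matrix $\Sigma_X^{1/2}\hat B\Sigma_Y^{1/2}$ is within $C\psi_0$ of $P_u\Theta P_v$. This proves the bound on $\hat B$ in (4).

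The singular values $\lambda_j'$ of $\Theta'$ satisfy $\lambda_j'\le\lambda_j^\star$ and $\sum_j(\lambda_j^{\star2}-\lambda_j'^2)=\delta^2$. Their Euclidean distance from the $\lambda_j^\star$ is therefore at most $\min(\delta,\delta^2/\lambda_r^\star)$. By Mirsky's inequality, they are also within $C\psi_0$ of the singular values of $S_{uu}^{-1/2}S_{uv}S_{vv}^{-1/2}$, which form $\hat\Lambda$. This completes (4) and proves (6).

Finally, $\Sigma_X^{1/2}\hat U=O_uS_{uu}^{-1/2}W_u$ for some $W_u\in\mathcal O_r$, and this is within $C\psi_0$ of $O_uW_u$. Moreover,

$$
\min_{W\in\mathcal O_r}\|O_u-U_0W\|_F\le\sqrt2\,\|P_u^\perp U_0\|_F\le\sqrt2\,\|P_u^\perp\Theta\|_F/\lambda_r^\star .
$$

When $\zeta=0$, (11) and symmetry give (5). The failure probabilities sum to at most $d^{-2}+d^{-3}+3e^{-x}\le5e^{-x}$. ∎

### D.3. Proof of Corollary 3.3

For (a)–(c), take $k=1$ and $g_u=g_v=\sqrt\Gamma$. Part (a) follows from $\mathrm{MM}(a,n,b)\lesssim n(a+1)(b+1)$.

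For the other parts, put $a=d/(s_ug_u)$ and $b=d/(s_vg_v)$, and assume $a\ge b$ without loss of generality. Then $abn=\tilde O(d^2)$, $b\ge d/n$ and $a\ge d/\sqrt n$. Tiling by square products gives

$$
\mathrm{MM}(a,n,b)=\tilde O\big(d^2\min(b,n)^{\omega-3}\big).
$$

*(b)* Here $b\gtrsim N:=d/\sqrt n$. If $N\ge n$, the bound is $\tilde O(d^2n^{\omega-3})$. Otherwise $d^2N^{\omega-3}\le nN^{3/2}\le nd$.

*(c)* The first bound follows from $b\ge d/n$. If $d\le n^{1.1}$, then $N:=\min(a,n)\ge d/\sqrt n$, and so $N^{1/6}\ge d/n$. Tiling by $N\times N\times N^{1/6}$ products and using (2) gives $\tilde O(an+abn/N^{1/6})=\tilde O(nd)$.

*(d)* We may assume that $d$ is large. By (c) we may also assume $n<e^{\sqrt L}$. Take $k=\lfloor\sqrt L/12\rfloor$ and $g_u=g_v=2^k$. Then $D_k\le n^k\le d^{1/12}\le(d/2^k)^{1/6}$, and (2) gives $\mathcal T=\tilde O(d^{13/12}+d^24^{-k})$.

*(e)* By (c) we may assume $n<d^{1/100}$. Put $y=n/L\ge e$, and take

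$$
k=\Big\lfloor\frac L{100\log y}\Big\rfloor\ge\frac L{200\log y},\qquad g_u=g_v=y^{\delta k/2}\in[d^{\delta/400},d^{1/200}].
$$

Then $D_k\le(2en/k)^k\le(400ey\log y)^k\le d^{0.09}$. Now (2) gives $\mathcal T=\tilde O(d^{1.09}+d^{2-\delta/200})$. ∎

### D.4. Proof of Corollary 3.4

**Step 1. Choosing the initial estimate.** For $\varepsilon=1,\frac12,\frac14,\dots$, run step 1 of Algorithm 1 with every sparsity pair $(\min(2^ir,p),\min(2^jr,q))$, $i,j\ge0$, for which $\Gamma\ge4$. Abort if there is no such pair. Let $B_\varepsilon$ be the output with the smallest loss $\mathcal L$. Each loss costs $O(rnd)$ to evaluate from the factors.

Suppose $n\varepsilon^2\ge16c\,s_us_vL$. Then one of the pairs bounds the true sparsities from above, and its output is within $\varepsilon$ of $B^\star$. By (7), every output $B$ has $\|\Delta\|_0\le K$, where $\Delta=B^\star-B$. We also have

$$
\mathcal L(B)-\mathcal L(B^\star)=\tfrac12\langle\hat\Sigma_X\Delta\hat\Sigma_Y,\Delta\rangle+\langle E,\Delta\rangle,\qquad|\langle E,\Delta\rangle|\le\varepsilon\|\Delta\|_F .
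$$

By (8), the minimizer satisfies $\frac\mu2\|\Delta\|_F^2-\varepsilon\|\Delta\|_F\le\varepsilon^2/\mu$. Hence $\|B_\varepsilon-B^\star\|_F\le\varepsilon':=3\varepsilon/\mu$.

Stop as soon as $\sigma_r(B_\varepsilon)\ge5M^2\varepsilon'$. Since $\lambda_r^\star/M\le\sigma_r(B^\star)\le M\lambda_r^\star$, stopping implies $\lambda_r^\star\ge4M\varepsilon'$, and it occurs once $\varepsilon'\le\lambda_r^\star/(6M^3)$. Only values $\varepsilon\gtrsim\lambda_r^\star$ are visited, and (1) guarantees $n\varepsilon^2\ge16c\,s_us_vL$ for all of them.

We rely on Lemma C.1 and on $O(\log n)$ runs, so this step fails with probability at most $d^{-2}$. There are $\tilde O(1)$ runs in all, and Corollary 3.3 bounds the cost of each.

**Step 2. Choosing the regression sparsity.** Run the regression with every power of two $s$ satisfying $(2\kappa+1)s\le n/(256L)$ in place of $s_u$. Call the results $A_s$, and let $f(A)=\|Y\tilde V-XA\|_F^2/n$.

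For $D=A_s-A^\star$ we have $f(A_s)-f(A^\star)=\|XD\|_F^2/n-2\langle N,D\rangle$. Lemma C.1(i) and (9) give, for a constant $C_1$,

$$
\frac{\|D\|_F^2}{4M}-C_1(\phi(s)+\psi_u^2)\le f(A_s)-f(A^\star)\le3M\|D\|_F^2+C_1(\phi(s)+\psi_u^2).
$$

Let $\hat A$ minimize $f(A_s)+C_1\phi(s)$. Comparison with the candidate $s\in[s_u,2s_u)$ gives $\|\hat A-A^\star\|_F\lesssim\psi_u$. Let $Q_u$ span any $r$-dimensional space containing the range of $\hat A$, and treat the other view in the same way. Steps 2 and 3 of Section D.2 now apply with $\varepsilon'$ in place of $\varepsilon$. ∎

### D.5. Proof of Theorem 3.5

*(a)* Take identity marginal covariances and $\Sigma_{XY}=\lambda e_ie_j^\top$. Let $P_\Phi,P_\Psi$ project onto the ranges of $\Phi,\Psi$. The sketched views have at most one nonzero canonical correlation, namely $\rho_{ij}=\lambda\|P_\Phi e_i\|\|P_\Psi e_j\|$.

Given $\Phi,\Psi$, the Kullback–Leibler divergence from the null is $-\frac n2\log(1-\rho_{ij}^2)\le n\rho_{ij}^2$. Its average over $i,j,\Phi,\Psi$ is at most $n\lambda^2ab/(pq)$. By Pinsker's inequality, the assumed test forces this average to be at least $1/2$.

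*(b)* **Step 1. A prior.** Put $m=s_u-1$ and $h=22\delta/\sqrt m$. Choose $m$ disjoint blocks of size $b=\lfloor(p-1)/m\rfloor$ in $\{2,\dots,p\}$.

Define $\theta\in\mathbb R^p$ as follows. Set $\theta_1=1$. Independently, each block is empty with probability $1/2$, and otherwise has one entry $\pm h$ with uniform position and sign. All other entries are zero.

Let $Y$ have standard Gaussian entries, and let $X_{ti}$ be $\theta_iY_{t1}$ plus independent standard Gaussian noise. Since $1\le\|\theta\|^2\le2$, this distribution belongs to $\mathcal F$. It has $\lambda_1^{\star2}=\|\theta\|^2/(1+\|\theta\|^2)\ge1/2$ and $u^\star=\alpha\theta$ with $\alpha\ge1/\sqrt6$.

**Step 2. An accurate estimator finds most signs.** Orient $\hat u$ so that $\hat u_1\ge0$. In each block, guess the sign of the largest entry of $\hat u$.

When the estimator succeeds, $\|\hat u-u^\star\|\le\delta$. A wrong guess in a nonempty block adds at least $\alpha^2h^2/4$ to the squared error, so there are at most $24\delta^2/h^2\le0.05m$ wrong guesses. Their expected number is thus at most $0.15m$.

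**Step 3. Finding the signs takes many reads.** Fix a block, and condition on $Y$ and on the other blocks of $\theta$. Let $\mathbb P_0$ be the law of the estimator's transcript when the block is empty, and $\mathbb P_{i\pm}$ its law when $\theta_i=\pm h$. Let $N_i$ count the reads in column $i$, and let $Y_*^2=\max_tY_{t1}^2$. The chain rule gives

$$
\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_{i\pm})\le\tfrac12h^2Y_*^2\,\mathbb E_0N_i .
$$

Let $\bar D$ be the average of these divergences over signs, positions, blocks and the conditioning. Each block is empty with probability $1/2$ and $\sum_iN_i\le N$, so

$$
\bar D\le\frac{h^2N\,\mathbb EY_*^2}{mb}\lesssim\frac{\delta^2N\log2n}{ps_u}.
$$

By the inequalities of Pinsker and Jensen, the expected number of wrong guesses is at least $\frac m2\big(\frac12-\sqrt{\bar D/2}\big)$. Step 2 then forces $\bar D\ge0.08$, which proves the claim. ∎

## References

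1. Alman, J., Andoni, A. and Zhang, H. (2025). Faster algorithms for average-case orthogonal vectors and closest pair problems. *ITCS*.
2. Alman, J., Duan, R., Vassilevska Williams, V., Xu, Y., Xu, Z. and Zhou, R. (2025). More asymmetry yields faster matrix multiplication. *SODA*.
3. Arias-Castro, E., Candès, E. and Davenport, M. (2013). On the fundamental limits of adaptive sensing. *IEEE Trans. Inform. Theory* 59.
4. Baur, W. and Strassen, V. (1983). The complexity of partial derivatives. *Theoret. Comput. Sci.* 22.
5. Coppersmith, D. (1982). Rapid multiplication of rectangular matrices. *SIAM J. Comput.* 11.
6. Davidson, K. and Szarek, S. (2001). Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, Vol. 1.
7. Deshpande, A., Rademacher, L., Vempala, S. and Wang, G. (2006). Matrix approximation and projective clustering via volume sampling. *Theory Comput.* 2.
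8. Gao, C., Ma, Z. and Zhou, H. (2017). Sparse CCA: adaptive estimation and computational barriers. *Ann. Statist.* 45.
9. Gao, S. and Ma, Z. (2023). Sparse GCA and thresholded gradient descent. *JMLR* 24.
10. Hegde, C., Indyk, P. and Schmidt, L. (2015). Approximation algorithms for model-based compressive sensing. *IEEE Trans. Inform. Theory* 61.
11. Hotelling, H. (1936). Relations between two sets of variates. *Biometrika* 28.
12. Iakovidis, G. and Pensia, A. (2026). Fast algorithms for sparse PCA and robust sparse estimation. arXiv:2609.09701.
13. Indyk, P. and Woodruff, D. (2005). Optimal approximations of the frequency moments of data streams. *STOC*.
14. Jain, P., Tewari, A. and Kar, P. (2014). On iterative hard thresholding methods for high-dimensional M-estimation. *NeurIPS*.
15. Laha, N., Huey, N., Coull, B. and Mukherjee, R. (2023). On statistical inference with high-dimensional sparse CCA. *Inf. Inference* 12.
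16. Kumar, S., Sarkar, P., Tian, K. and Zhang, P. (2026). Combinatorial sparse PCA beyond the spiked identity model. arXiv:2603.02607.
17. Mardia, J., Asi, H. and Chandrasekher, K. (2020). Finding planted cliques in sublinear time. arXiv:2004.12002.
18. OpenAI (2026). An upper bound of 9/4 for the matrix multiplication exponent. Preprint, github.com/openai/math.
19. Pagh, R. (2013). Compressed matrix multiplication. *ACM Trans. Comput. Theory* 5.
20. Pensia, A. (2024). A sub-quadratic time algorithm for robust sparse mean estimation. *ICML*.
21. Valiant, G. (2015). Finding correlations in subquadratic time, with applications to learning parities and the closest pair problem. *J. ACM* 62.
22. Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.
23. Witten, D., Tibshirani, R. and Hastie, T. (2009). A penalized matrix decomposition, with applications to sparse principal components and canonical correlation analysis. *Biostatistics* 10.
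24. Wu, Z., Rousseau, C., Tuzhilina, E. and Donnat, C. (2025). Efficient canonical correlation analysis with sparsity. arXiv:2507.11160.
25. Xu, M., Wang, J. and Eldar, Y. (2026). Beyond the flat-spike: adaptive sparse CCA for decaying and unbalanced signals. arXiv:2604.16435.
26. Yang, S., Shen, Y. and Sanghavi, S. (2019). Interaction hard thresholding: consistent sparse quadratic regression in sub-quadratic time and space. arXiv:1911.03034.
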